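# The Capacities of Language Exploitation: Random Languages over Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract** — A fixed semantic language can be exploited by semantic encoding, by semantic decoding, or by both at once without negotiation (CSED). We ask how many meanings each approach can convey reliably. We consider equiprobable meanings, Hamming distortion, a noisy symmetric memoryless channel of capacity $C$, and a random self-consistent language whose synonym frequencies satisfy a regularity condition, met for instance by Zipf laws with exponent below one. Semantic decoding loses the Shannon entropy rate of the synonyms from $C$, whereas semantic encoding loses only their min-entropy rate. Apart from one borderline case, we also determine the capacity of CSED, in terms of the Rényi entropies of the synonyms and the generalized mutual information of the channel. It can equal $C$ when the other two capacities are zero, and it can drop discontinuously to zero. All these capacities have strong converses.

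## I. Introduction

### A. How many meanings can an agreed language carry?

Shao, Cao and Gündüz [1] distinguish *language design*, in which the two parties may negotiate a code, from *language exploitation*, in which they must work with the language they have. A language has an expression $\mathbf P$, which maps meanings to messages, and an interpretation $\mathbf Q$, which maps messages to meanings. It can be exploited in three ways.

- **Semantic encoding.** The transmitter replaces $\mathbf P$ by its best response $\mathbf U$ to $\mathbf Q$.
- **Semantic decoding.** The receiver replaces $\mathbf Q$ by its best response $\mathbf V$ to $\mathbf P$.
- **Combined semantic encoding and decoding (CSED).** Both replacements are made, each party assuming that the other has not changed.

By Shannon's theorem, a designed language can convey about $e^{nC}$ meanings with messages of length $n$. An inherited language differs from a designed code in having many synonyms for each meaning. Two examples indicate how this affects the three approaches.

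**Example 1 (One party adapts).** A customer orders coffee over a bad telephone line. If she picks a phrasing in her habitual way, part of the line's capacity is spent on her choice of words. She can instead use her most common phrasing. A listener who guesses meanings in proportion to their plausibility is then still distracted by the many rare phrasings of other orders.

**Example 2 (Both parties adapt).** The rare phrasings lend nearly the same plausibility to every order. If the customer uses her most common phrasing and the listener picks the most plausible order, this shared background cancels. Only its fluctuations can now cause an error.

### B. The capacity problem of language exploitation

**Problem 1.** A language assigns to each of $e^{nR}$ meanings a set of random synonyms of length $n$, used with prescribed frequencies. Up to which rate $R$ does the distortion vanish under semantic encoding, under semantic decoding, and under CSED?

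Unlike in an ordinary coding theorem, we choose neither the encoder nor the decoder. The encoder $\mathbf U$ solves an optimization over all messages, including those outside the language. In the most interesting regime, every candidate message has an exponentially small chance of being understood by $\mathbf Q$. To analyze CSED we must nevertheless find the best candidate.

### C. Contributions and roadmap

We solve Problem 1 for noisy symmetric channels and regular synonym profiles, as defined in Section III. Let $H$, $H_\infty$ and $H_\alpha$ be the Shannon, min- and Rényi entropy rates of the synonym frequencies. Let $I(\alpha)$ be the generalized mutual information of the channel at parameter $\alpha$, and set

$$\Phi(\alpha)=I(\alpha)-\alpha H_\infty+(\alpha-1)H_\alpha .$$

| Use of the language | Capacity |
|---|---|
| No adaptation | $[C-H]^+$ |
| Semantic decoding | $[C-H]^+$ |
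| Semantic encoding | $[C-H_\infty]^+$ |
| CSED, if $\max_{1\le\alpha\le2}\Phi(\alpha)>0$ | $\sup_{\alpha\ge1}\Phi(\alpha)$ |
| CSED, if $\max_{1\le\alpha\le2}\Phi(\alpha)<0$ | $0$ |

The last two rows are the main result. The case in which the maximum is exactly zero is left open. We also examine one further step of mutual reasoning. Outside that borderline case, the transmitter gains no rate from it. The receiver attains the full capacity $C$ whenever $2H_\infty-H_2<C$.

*Roadmap* – Section II discusses earlier work and Section III sets up the model. Section IV treats semantic encoding, and Section V treats semantic decoding and CSED. Section VI evaluates the formulas, Section VII lists open cases, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Language exploitation and language design

The analysis in [1] is one-shot. It describes the distortion-cost regions of a given finite language, shows that CSED can be worse than either one-sided approach, and observes that further mutual reasoning may oscillate. Coding theorems with several messages per meaning appear in [2]–[4]. There the code is chosen freely, so they concern language design. Best-responding speakers and listeners are studied in pragmatics [5], [6], and Seo *et al.* [7] optimize a speaker and a listener across a noisy channel. We know of no earlier capacity theorem for CSED.

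### B. Random codes with stochastic encoders

Our random language is Wyner's wiretap codebook [8], with nonuniform randomization as in Bloch and Kliewer [9]. Semantic decoding is then optimal bin index decoding [10], and $\mathbf Q$ is a likelihood decoder [11]. The threshold $C-H$ and the achievability of $C-H_\infty$ follow from standard arguments, which we include for completeness. The function $I(\alpha)$ comes from mismatched decoding [12].

The background in Example 2 is the soft-covering phenomenon. Orders $\alpha\in[1,2]$ govern its fluctuations in the exact exponent of Yagli and Cuff [13], and a related transition is known for the random energy model [14]. We also borrow from soft covering the use of doubly exponential concentration [13], [15]. What we add is the location of the best-response encoder, the capacity of CSED, and converses that hold for every encoder facing the fixed decoder.

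## III. Problem Formulation

Logarithms are natural, except in Section VI. Messages are sequences in $\mathcal X^n$ and received messages are sequences in $\mathcal Y^n$, where both alphabets are finite.

**Definition 3.1 (Noisy symmetric channel).** A memoryless channel $c(b|a)$ is *symmetric* [16] if $\mathcal Y$ splits into classes such that, within the submatrix of each class, the rows are permutations of one another and so are the columns. We assume throughout that the channel is symmetric, that its rows are distinct, that no column is zero, and that $0<C<\log|\mathcal X|$.

The binary symmetric and binary erasure channels are examples. Let $X$ be uniform on $\mathcal X$, let $\bar c$ be the resulting output law, and put $L(a,b)=c(b|a)/\bar c(b)$. We extend $c$, $\bar c$ and $L$ to sequences by taking products. With the convention $0^0=0$, define for $\alpha\ge0$

$$m_b(\alpha)=\log\mathbb E\,L(X,b)^\alpha,\qquad M(\alpha)=\sum_b\bar c(b)m_b(\alpha),\qquad I(\alpha)=\alpha C-M(\alpha).$$

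The function $M$ is convex, with $M(1)=0$ and $M'(1)=C$. Hence $I$ is concave, with maximum $I(1)=C$.

**Definition 3.2 (Regular synonym profile).** A *profile* is a probability vector $p_1\ge\dots\ge p_K>0$ for each $n$. Let

$$K_n(u)=\#\{j:p_j\ge p_1e^{-nu}\}.$$

The profile is *regular* if there is a constant $\bar u>0$ with $K_n(\bar u)=K$ for large $n$, and:

1. $\frac1n\log K_n(u)\to\sigma(u)$ on $[0,\bar u]$, where $\sigma$ is continuous and concave;
2. $\sigma(0)=0$;
3. $\sigma(u)-u$ has a unique maximizer $u_1$.

All profiles below are regular. One example is the Zipf law $p_j\propto j^{-\nu}$, $j\le\lceil e^{nr}\rceil$, with $0<\nu<1$, for which $\sigma(u)=\min\{u/\nu,r\}$. Another is the $n$-fold product of a finite distribution with a unique most likely letter.

Grouping the indices by the value of $\frac1n\log(p_1/p_j)$ gives

$$\frac1n\log\sum_j(p_j/p_1)^\alpha\to\Lambda(\alpha):=\max_u\{\sigma(u)-\alpha u\}.\tag{1}$$

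Thus $H_\infty=\lim-\frac1n\log p_1=\Lambda(1)$, and $\Lambda(\alpha)=\alpha H_\infty-(\alpha-1)H_\alpha$. The function $\Lambda$ is convex and nonincreasing, and tends to zero as $\alpha\to\infty$.

The same grouping shows that, for $J\sim p$, the variable $-\frac1n\log p_J$ converges to $H=H_\infty+u_1$, with exponentially small deviation probabilities. If $H_\infty>0$, then condition 2 forces $u_1>0$, so $H>H_\infty$.

**Definition 3.3 (Random language).** Fix $R>0$ and take $N=\lceil e^{nR}\rceil$ equiprobable meanings. Draw the synonyms $S_{w,j}$, for $w\le N$ and $j\le K$, independently and uniformly from $\mathcal X^n$. The expression $\mathbf P$ sends $S_{w,j}$ with probability $p_j$ when the meaning is $w$. The interpretation $\mathbf Q$ is the posterior

$$q(w|y)=\frac{Z_w(y)}{\sum_{w'}Z_{w'}(y)},\qquad Z_w(y)=\sum_jp_jL(S_{w,j},y),$$

taken to be uniform when the denominator vanishes.

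**Remark 1.** This is the logical self-consistency of [1], imposed on the received message. Both parties know the language, the prior and the channel. Every message has the same cost, its length $n$.

We write $P_x,E_x$ for probability and expectation over the channel output $Y$ when $x$ is sent, and $\mathbb P,\mathbb E$ for those over the language. The Hamming distortion of an encoder $\mathbf U'$ and a decoder $\mathbf V'$ is denoted by $D_{\mathbf U',\mathbf V'}$.

**Definition 3.4 (Best responses and capacity).** Let $F_w(x)=E_x\,q(w|Y)$. The semantic encoder and decoder are

$$\mathbf U(w)\in\arg\max_{x\in\mathcal X^n}F_w(x),\qquad \mathbf V(y)\in\arg\max_wZ_w(y),$$

with ties broken arbitrarily. An encoder–decoder pair has *capacity* $C_*$ if its distortion $D$ satisfies $\mathbb ED\to0$ for every $0<R<C_*$, and $\mathbb ED\to1$ for every $R>C_*$.

This definition includes a strong converse. By Markov's inequality, both limits describe all but a vanishing fraction of languages.

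## IV. Semantic Encoding

### A. The capacity of semantic encoding

**Theorem 4.1 (Capacity of semantic encoding).** *In the setting of Section III, the pair $(\mathbf U,\mathbf Q)$ has capacity $C_{\rm enc}=[C-H_\infty]^+$.*

*Proof.* See Appendix B. ∎

The most frequent synonym achieves this rate. Searching the entire message set yields no higher rate.

### B. Characterizing the optimal encoder

Above $C_{\rm enc}$, the transmitter expects to fail whatever it sends. Its choice still matters, because in CSED that choice is passed to a different decoder.

**Theorem 4.2 (The optimal encoder sends a frequent synonym).** *In the setting of Section III, suppose that $H_\infty>0$, $\Lambda(2)<C$ and $R+H_\infty\ge C$. Fix $\delta>0$ and a meaning $w$. With probability tending to one, every maximizer of $F_w$ is a synonym $S_{w,j}$ with $p_j\ge p_1e^{-n\delta}$.*

*Proof.* See Appendix C. ∎

An approximate location would not suffice. On an erasure channel, for example, one altered letter can make the received message incompatible with the synonym.

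## V. Semantic Decoding and Combined Semantic Encoding and Decoding

### A. Semantic decoding

**Proposition 5.1 (Capacity of semantic decoding).** *In the setting of Section III, both $(\mathbf P,\mathbf Q)$ and $(\mathbf P,\mathbf V)$ have capacity $C_{\rm dec}=[C-H]^+$.*

*Proof.* See Appendix B. ∎

### B. CSED

Self-consistency limits the harm that CSED can do. The first inequality below is the familiar comparison between a majority vote and a randomized vote [17].

**Proposition 5.2 (CSED at most doubles the distortion).** *Consider any finite language, prior and channel for which $\mathbf Q$ is the posterior given the received message. Under Hamming distortion and with no cost constraint,*

$$D_{\mathbf U,\mathbf V}\le2D_{\mathbf U,\mathbf Q}\le2D_{\mathbf P,\mathbf Q}.$$

*The ratio $D_{\mathbf U,\mathbf V}/D_{\mathbf P,\mathbf Q}$ can be arbitrarily close to $2$.*

*Proof.* If $\mathbf V(y)\ne w$, then $1-q(w|y)\ge1/2$. This gives the first inequality, and the optimality of $\mathbf U$ gives the second.

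For sharpness, take an error-free channel and equiprobable messages $s_1,\dots,s_k$. Put $\epsilon_i=\epsilon3^{-i}$ for small $\epsilon>0$. Given $s_i$, let the meanings $w_i$, $w_{i-1}$ and $w_*$ have probabilities $\frac12-\epsilon_i$, $\frac12-2\epsilon_i$ and $3\epsilon_i$. Then $\mathbf V(s_i)=w_i$, while $\mathbf U(w_i)=s_{i+1}$ for $i<k$. Only $w_k$ is recovered, so $D_{\mathbf U,\mathbf V}\ge1-1/(2k)$. On the other hand, $D_{\mathbf P,\mathbf Q}\to1/2$ as $\epsilon\to0$. ∎

The possible gain is far greater than the possible harm. Recall that $\Phi=I-\Lambda$, and define

$$\Phi_0=\max_{1\le\alpha\le2}\Phi(\alpha),\qquad\Phi^*=\sup_{\alpha\ge1}\Phi(\alpha)\le C.$$

**Theorem 5.3 (Capacity of CSED).** *In the setting of Section III, suppose that $\Phi_0\neq0$. Then $(\mathbf U,\mathbf V)$ has capacity*

$$C_{\rm csed}=\begin{cases}\Phi^*,&\Phi_0>0,\\0,&\Phi_0<0.\end{cases}$$

*Proof.* See Appendices D and E. ∎

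The two quantities have different roles. Each score $Z_w(y)$ has mean one, and sending the most frequent synonym adds about $p_1e^{nC}$ to the correct score. The condition $\Phi_0>0$ says that this increment exceeds the typical fluctuation of a score, and it does not involve $R$. The condition $R<\Phi^*$ says that no single synonym of another meaning contributes as much. The first condition can fail while the second still has room, and the capacity then jumps.

**Remark 2.** We have $\Phi(1)=C-H_\infty$ and $\Phi'(1)=u_1=H-H_\infty$. Therefore $C_{\rm dec}<C_{\rm enc}<C_{\rm csed}$ whenever $0<H_\infty<C$.

As suggested in [1], either party might anticipate the other's adaptation. Let $\mathbf U^+$ be a best response to $\mathbf V$, and let $\mathbf V^+$ be a best response to $\mathbf U$.

**Theorem 5.4 (One further step of reasoning).** *In the setting of Section III:*

1. *If $\Phi_0\ne0$, then $(\mathbf U^+,\mathbf V)$ has capacity $C_{\rm csed}$.*
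2. *If $\Lambda(2)=2H_\infty-H_2<C$, then $(\mathbf U,\mathbf V^+)$ has capacity $C$.*

*Proof.* See Appendices D and E. ∎

## VI. Zipf Languages: An Example

All rates in this section are in bits. Let each meaning have $\lceil2^{nr}\rceil$ synonyms, with $p_j\propto j^{-\nu}$ and $0<\nu<1$. Then

$$H=r,\qquad H_\infty=(1-\nu)r,\qquad\Lambda(\alpha)=r[1-\nu\alpha]^+.$$

*1) The erasure channel.* Here $I(\alpha)=C$ for all $\alpha$. CSED therefore has capacity $C$ if $r(1-2\nu)<C$, and capacity zero if $r(1-2\nu)>C$. For $\nu\ge1/2$, it attains the Shannon capacity however large $r$ is. Both one-sided capacities are zero once $r\ge C/(1-\nu)$.

*2) The binary symmetric channel.* With crossover probability $\varepsilon$ and binary entropy function $h_2$,

$$I(\alpha)=1-\alpha h_2(\varepsilon)-\log_2\big(\varepsilon^\alpha+(1-\varepsilon)^\alpha\big).$$

For $\varepsilon=0.11$ and $\nu=0.4$, we have $C\approx0.500$ and the following rounded values.

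| $r$ | $C_{\rm dec}$ | $C_{\rm enc}$ | $C_{\rm csed}$ |
|---|---|---|---|
| 0.3 | 0.200 | 0.320 | 0.333 |
| 0.6 | 0 | 0.140 | 0.203 |
| 1.0 | 0 | 0 | 0.163 |
| 1.5 | 0 | 0 | 0.163 |
| 1.6 | 0 | 0 | 0 |

The capacity of CSED levels off at $I(2.5)$ and drops to zero at $r=5I(2)\approx1.57$. In every row, $(\mathbf U,\mathbf V^+)$ has capacity $C$.

## VII. Extension

### A. Other channels and costs

Symmetry is what makes a synonym the best input for its own contribution to $F_w$. Without it, or with unequal message costs, the transmitter may prefer to alter some letters. Our proofs do not cover these cases, or the error-free channel.

### B. Other profiles

If $\sigma(0)>0$, as with exponentially many equiprobable synonyms, the union bounds in Appendices C and D no longer apply in general. When $\Phi_0=0$, we prove only that CSED fails above $\Phi^*$. We also do not know whether the hypothesis in part 2 of Theorem 5.4 is necessary.

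## VIII. Conclusion

For random languages with regular profiles over noisy symmetric channels, the three forms of language exploitation pay different prices for synonymy. Semantic decoding pays the Shannon entropy and semantic encoding pays the min-entropy. CSED cancels the average effect of the rare synonyms and is limited by their fluctuations. It can therefore match language design even when neither party achieves a positive rate alone.

## Appendix A: Basic Estimates

Fix a meaning $w$. All probability bounds below are the same for every $w$. Write

$$S_j=S_{w,j},\qquad z_j(y)=p_jL(S_j,y),\qquad Z=Z_w=\sum_jz_j,\qquad T=\sum_{w'\ne w}Z_{w'}.$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-e^{n\gamma})$, for some $\gamma>0$ and all large $n$. Our bounds of this kind are uniform in $x$, $y$ and $w$, so they survive union bounds over these variables.

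Since $\bar c$ is constant on each output class, symmetry has two consequences.

- **(S1)** The joint law of $L(a,Y)$ and the class of $Y$ does not depend on $a$. This is true both for $Y\sim c(\cdot|a)$ and for $Y\sim\bar c$.
- **(S2)** For a uniform message $S$, the variable $L(S,y)$ has mean one. Its law depends only on the number of letters of $y$ in each class.

For fixed $y$, we call $|\mathcal X|^{-n}L(\cdot,y)$ the *tilted law*. Under it, $\log L(S,y)$ is a sum of independent bounded variables with total mean $\sum_im'_{y_i}(1)$.

**Lemma A.1 (Concentration).** *Let $f$ be a function of independent variables $S_j$. Suppose that changing $S_j$ from $s$ to $s'$ changes $f$ by at most $\xi_j(s)+\xi_j(s')$, where $0\le\xi_j\le\bar\xi$. With $v=\sum_j\mathbb E\xi_j(S_j)^2$,*

$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{t^2}{8v+4\bar\xi t}\Big).$$

*Proof.* Freedman's inequality [18] gives the bound $2\exp(-t^2/(2v_0+2d_0t))$ for a martingale with increments bounded by $d_0$ and total conditional variance at most $v_0$. The $j$th increment of the Doob martingale of $f$ is at most $\xi_j(S_j)+\mathbb E\xi_j(S_j)$ in absolute value. We may thus take $d_0=2\bar\xi$ and $v_0=4v$. ∎

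We call the $\xi_j$ *influences*. In each application, $\xi_j(s)$ bounds the effect of deleting one synonym located at $s$.

Define

$$\psi(\rho)=\log E_aL(a,Y)^\rho,\qquad\Omega(\beta)=\max_{0\le\rho\le1}\{\rho\beta-\psi(\rho)\},\qquad\chi(t)=\frac t{1+t}.$$

By (S1), $\psi$ does not depend on $a$. It is convex, with $\psi(0)=0$ and $\psi'(0)=C$, so $\psi(\rho)\ge\rho C$ for all real $\rho$. The function $\Omega$ is convex and 1-Lipschitz. It vanishes for $\beta\le C$ and is strictly increasing for $\beta\ge C$.

**Lemma A.2 (Single-letter inequalities).** *There is $\kappa>0$ such that, for all letters $a\ne a'$:*

1. *$E_{a'}L(a,Y)^\rho\le e^{\psi(\rho)-\kappa\rho}$ for $0<\rho\le1$.*
2. *$E_a\chi(tL(a,Y))-E_{a'}\chi(tL(a,Y))\ge\kappa t/(1+t)^2$ for $t\ge0$.*
3. *$\sum_{b,b'}c(b|a)c(b'|a)r_\alpha(b,b')\le e^{-\kappa}$ for $1\le\alpha\le2$, where*
$$r_\alpha(b,b')=e^{-(m_b(\alpha)+m_{b'}(\alpha))/2}\,\mathbb E\big[L(X,b)^{\alpha/2}L(X,b')^{\alpha/2}\big].$$

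*Proof.* 1) The left side equals $\sum_b\bar c(b)L(a',b)L(a,b)^\rho$. By Hölder's inequality and (S1), it is at most $e^{\psi(\rho)}$, and strictly less because the rows differ. As $\rho\downarrow0$, the quantity $\rho^{-1}[\psi(\rho)-\log E_{a'}L(a,Y)^\rho]$ tends to the relative entropy $D(c(\cdot|a')\|c(\cdot|a))\in(0,\infty]$. It is therefore bounded away from zero on $(0,1]$.

2) Let $G'(\ell)=\chi(t\ell)$, and write $L=L(a,b)$ and $L'=L(a',b)$. By (S1), $G(L)$ and $G(L')$ have the same mean under $\bar c$. The left side therefore equals

$$\sum_b\bar c(b)\big[G(L')-G(L)-G'(L)(L'-L)\big].$$

The values of $L$ and $L'$ lie in $[0,|\mathcal X|]$, where $G''\ge t/(|\mathcal X|^2(1+t)^2)$. Since $\sum_b\bar c(b)(L-L')^2>0$, the claim follows.

3) By Cauchy–Schwarz, $r_\alpha(b,b')\le1$, with equality only if $L(\cdot,b)=L(\cdot,b')$. By continuity in $\alpha$, it suffices to exclude the possibility that all outputs reachable from $a$ have the same column $L(\cdot,b)=\ell(\cdot)$. In that case, (S1) would force every nonzero value of $L$ to equal $\ell(a)$. Any $a'$ with $\ell(a')>0$ would then have the same row as $a$. Thus $\ell$ would be supported on $a$, giving $\ell(a)=|\mathcal X|$ and $C=\log|\mathcal X|$, a contradiction. ∎

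Let $d_H$ denote Hamming distance. Part 1 and the inequality $\min\{1,t\}\le t^\rho$ give, for all messages $s,x$,

$$E_x\min\{1,e^{-n\beta}L(s,Y)\}\le\exp\Big\{-n\,\Omega\Big(\beta+\frac{\kappa\,d_H(s,x)}n\Big)\Big\}.\tag{2}$$

**Lemma A.3 (The background).** *Let $A'<R+H$ and $\mathcal G=\{y:\sum_im'_{y_i}(1)\le nA'\}$. Then $P_x(\mathcal G^c)\le e^{-n\Omega(A')}$ for every $x$. Moreover, for some $\zeta=e^{-n\gamma}$ with $\gamma>0$, w.o.p. $T(y)\ge(1-\zeta)N$ for all $y\in\mathcal G$.*

*Proof.* Jensen's inequality under the tilted law gives $e^{\rho m_b'(1)}\le\mathbb EL(X,b)^{1+\rho}$. Averaging over $b$ and using (S1) yields $E_ae^{\rho m'_Y(1)}\le e^{\psi(\rho)}$. Chernoff's bound proves the first claim.

For the second, choose $\epsilon>0$ with $A'+3\epsilon\le R+H$. Keep only those terms of $T(y)$ for which $p_j\le e^{-n(H-\epsilon)}$ and $L\le e^{n(A'+\epsilon)}$. Each retained term is at most $Ne^{-n\epsilon}$. The discarded indices have exponentially small total weight. By Hoeffding's inequality, the discarded values of $L$ have exponentially small tilted probability. The retained sum therefore has mean $N$, up to an exponentially small relative error. Apply Lemma A.1 with $\bar\xi=Ne^{-n\epsilon}$, $v\le N^2e^{-n\epsilon}$ and $t=Ne^{-n\epsilon/3}$. ∎

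## Appendix B: Proofs of Theorem 4.1 and Proposition 5.1

*Achievability.* Suppose that $S_j$ is sent. Then $1-q(w|Y)\le\min\{1,T(Y)/z_j(Y)\}$, and $T(Y)$ has conditional mean at most $N$ given $(S_j,Y)$. By Jensen's inequality, the mean error is at most the mean of

$$\min\Big\{1,\frac N{p_jL(S_j,Y)}\Big\}.$$

Now $\frac1n\log L(S_j,Y)\to C$ in probability. Taking $j=1$ shows that $\mathbb ED_{\mathbf U,\mathbf Q}\to0$ for $R<C-H_\infty$. Taking $j=J\sim p$ shows that $\mathbb ED_{\mathbf P,\mathbf V}\le\mathbb ED_{\mathbf P,\mathbf Q}\to0$ for $R<C-H$.

*Converse for semantic encoding.* Suppose that $A:=R+H_\infty>C$. Apply Lemma A.3 with $C<A'<R+H$. W.o.p., for every $x$,

$$F_w(x)\le o(1)+E_x\min\{1,2Z(Y)/N\}.$$

The last term has mean at most $2/N$, and has influences

$$\xi_j(s)=E_x\min\{1,2p_jL(s,Y)/N\}.\tag{3}$$

By (2), $\bar\xi\le e^{-n\Omega(A)+o(n)}$. Since $\mathbb E\xi_j\le2p_j/N$, we also have $v\le2\bar\xi/N$. Both are exponentially small, so Lemma A.1 gives $\max_xF_w(x)\to0$ in probability.

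*Converse for semantic decoding.* Choose $\epsilon>0$ with $R-\epsilon>C-H$. Let $Z'_w(y)$ be the sum of those terms of $Z_w(y)$ that are at most $Ne^{-n\epsilon}$. Then $\mathbb EZ_w'^2\le1+Ne^{-n\epsilon}$, and so

$$\mathbb E\max_wZ'_w(y)\le(N\,\mathbb EZ_w'^2)^{1/2}=o(N).$$

The success probability is $1-D_{\mathbf P,\mathbf V}=N^{-1}\sum_y\bar c(y)\max_wZ_w(y)$. The terms omitted from the $Z'_w$ contribute to its mean at most the probability that $p_JL(S_J,Y)>Ne^{-n\epsilon}$ when $S_J$ is sent. This probability tends to zero. Hence $\mathbb ED_{\mathbf P,\mathbf Q}\ge\mathbb ED_{\mathbf P,\mathbf V}\to1$. ∎

## Appendix C: Proof of Theorem 4.2

Put $A=R+H_\infty\ge C$ and $B=e^{-n\Omega(A)}$. Call a quantity *negligible* if it is at most $Be^{-n\gamma}$ for some fixed $\gamma>0$.

Since $H>H_\infty$, we can apply Lemma A.3 with $A<A'<R+H$. This makes $P_x(\mathcal G^c)$ negligible. It suffices to treat $\delta$ so small that

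$$\sigma(\delta)<\min\{1/16,\ \Omega(A+\kappa/8)-\Omega(A)\}.\tag{4}$$

Let $k=K_n(\delta)$, and define

$$Z^-=\sum_{j>k}z_j,\qquad\tilde T=\max\{T,(1-\zeta)N\},$$

$$F^-(x)=E_x\frac{Z^-}{Z^-+\tilde T},\qquad g(s,x)=E_x\,\chi\Big(\frac{p_1L(s,Y)}N\Big).$$

By (S1) and (S2), the number $\mu=\mathbb EF^-(x)$ does not depend on $x$, and $g^*=g(s,s)$ does not depend on $s$. By (2), $g(s,x)\le Be^{o(n)}$.

**Step 1: $F^-$ is nearly constant.** Condition on the synonyms of the other meanings. The influences of the $S_j$, $j>k$, on $F^-(x)$ are bounded by (3). By (2), they are at most $e^{-n\Omega(A+\delta)+o(n)}$, which is negligible.

Let $\rho\in[0,1]$ attain $\Omega(A)$. For every $j$, we have $\xi_j\le Be^{o(n)}(p_j/p_1)^\rho$ and $\mathbb E\xi_j\le2p_j/N$. Hence, by (1),

$$v:=\sum_{j\ge1}\mathbb E\xi_j^2\le B\,e^{n(\Lambda(1+\rho)-A)+o(n)}.$$

Convexity gives $\Lambda(1+\rho)\le(1-\rho)H_\infty+\rho\Lambda(2)$. Also $B^{-1}\le e^{n\rho(A-C)}$. Therefore

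$$v\le B^2\exp\big\{-n\big[(1-\rho)R+\rho(C-\Lambda(2))\big]+o(n)\big\},$$

so $\sqrt v$ is negligible. By Lemma A.1, w.o.p. $F^-(x)$ is within a negligible distance of its conditional mean.

Now regard that conditional mean as a function of the other meanings' synonyms. Since $\mathbb EZ^-(y)\le1$, adding a term $z$ to $T(y)$ lowers the conditional mean of $Z^-/(Z^-+\tilde T)$ by at most $(2/N)\min\{1,2z/N\}$. The influences are thus $2\xi_j/N$. They are negligible, and their mean squares sum to at most $4v/N$. A second application of Lemma A.1 shows that w.o.p. $\max_x|F^-(x)-\mu|$ is negligible.

**Step 2: An upper bound for every message.** W.o.p., $T=\tilde T$ on $\mathcal G$. Subadditivity of $\chi$ then gives

$$F_w(x)\le P_x(\mathcal G^c)+F^-(x)+(1-\zeta)^{-1}\sum_{j\le k}g(S_j,x).$$

Two independent uniform messages are within distance $n/4$ with probability at most $e^{-n/8}$. By (4), with probability tending to one, no two of $S_1,\dots,S_k$ are that close. Every $x$ is then within distance $n/8$ of at most one of them. By (2) and (4), the others contribute a negligible amount in total. Thus, simultaneously for all $x$,

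$$F_w(x)\le\mu+\max_{j\le k}g(S_j,x)+\text{negligible}.\tag{5}$$

**Step 3: A lower bound at $S_1$.** Let $\Delta=(Z^-+\tilde T)/N-(1-\zeta)\ge0$. This function of $y$ is independent of $S_1$. Since $\mathbb E(Z^-+T)\le N$, Lemma A.3 gives $\mathbb E\Delta(y)\le2\zeta$ for $y\in\mathcal G$. For every $y$,

$$q(w|y)-\frac{Z^-}{Z^-+\tilde T}\ \ge\ \frac{\tilde T}{Z^-+\tilde T}\cdot\frac{z_1}{Z^-+\tilde T+z_1}\ \ge\ [1-\zeta-2\Delta]^+\chi(z_1/N).$$

Consequently,

$$F_w(S_1)\ge F^-(S_1)+g^*-P_{S_1}(\mathcal G^c)-E_{S_1}\big[\mathbf 1_{\mathcal G}\,(\zeta+2\Delta)\chi(z_1/N)\big].$$

The last term has mean at most $5\zeta g^*$. By Markov's inequality, it is at most $\sqrt\zeta\,g^*$ with probability tending to one. Together with Step 1, this gives

$$F_w(S_1)\ge\mu+g^*-\text{negligible}.\tag{6}$$

**Step 4: The loss from leaving a synonym.** Let $x\ne s$. Turn $x$ into $s$ one letter at a time, conditioning at each change on the outputs in the other positions. By Lemma A.2(2), no change decreases $g(s,\cdot)$. The last change increases it by at least

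$$\kappa\,E\frac t{(1+t)^2}\ge\frac\kappa4\,Ee^{-|\log t|},\qquad t=\frac{p_1}N\prod_{i=1}^{n-1}L(a,Y_i),$$

where the $Y_i$ are independent with law $c(\cdot|a)$. Let $\psi^*$ be the Legendre transform of $\psi$. By Cramér's theorem, this expectation decays with exponent at most

$$\min_z\{\psi^*(z)+|z-A|\}=\max_{-1\le\rho\le1}\{\rho A-\psi(\rho)\}=\Omega(A).$$

The first equality is the minimax theorem. The second holds because $\rho A-\psi(\rho)\le\rho(A-C)\le0$ for $\rho<0$. Hence

$$g(s,x)\le g^*-Be^{-o(n)}\qquad\text{for all }x\ne s.\tag{7}$$

This loss exceeds every negligible quantity. By (5)–(7), with probability tending to one, $F_w(x)<F_w(S_1)$ for all $x\notin\{S_1,\dots,S_k\}$. ∎

## Appendix D: Achievability in Theorems 5.3 and 5.4

For a level $\theta>0$, define

$$\Sigma_\alpha(y)=\sum_j\mathbb E(z_j(y)/\theta)^\alpha=\sum_j(p_j/\theta)^\alpha\,e^{\sum_im_{y_i}(\alpha)}.$$

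The following bounds hold for $1\le\alpha\le2$, and the first holds for all $\alpha>0$:

$$\sum_j\mathbb P(z_j>\theta)\le\Sigma_\alpha,\qquad\sum_j\mathbb E[z_j-\theta]^+\le\theta\Sigma_\alpha,\qquad\sum_j\mathbb E\min\{z_j,\theta\}^2\le\theta^2\Sigma_\alpha.\tag{8}$$

**CSED.** Let $\Phi_0>0$ and $0<R<\Phi^*$. If $R+H_\infty<C$, Theorem 4.1 and Proposition 5.2 give the result. Assume therefore that $R+H_\infty\ge C$. Since $R<C$, we have $H_\infty>0$.

Choose $\alpha_0\in[1,2]$ with $\Phi(\alpha_0)>0$, and $\alpha_1\ge1$ with $\Phi(\alpha_1)>R$. Then $\Lambda(2)\le\Lambda(\alpha_0)<I(\alpha_0)\le C$, so Theorem 4.2 applies.

Take a small $\epsilon\in(0,C/4)$ and put $\theta=p_1e^{n(C-4\epsilon)}$. Fix $j\le K_n(\epsilon)$ and suppose that $S_j$ is sent. By Hoeffding's inequality, outside an event of exponentially small probability,

$$L(S_j,Y)\ge e^{n(C-\epsilon)},\qquad\sum_im_{Y_i}(\alpha)\le n(M(\alpha)+\epsilon)\quad\text{for }\alpha\in\{\alpha_0,\alpha_1\}.$$

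Condition on such a pair $(S_j,Y)$. Then $z_j(Y)\ge\theta e^{2n\epsilon}$, and for both values of $\alpha$,

$$\Sigma_\alpha(Y)\le\exp\{-n[\Phi(\alpha)-(4\alpha+1)\epsilon]+o(n)\}.$$

For small $\epsilon$, both $\Sigma_{\alpha_0}$ and $N\Sigma_{\alpha_1}$ are exponentially small.

All other synonyms are independent of $(S_j,Y)$. By the first bound in (8), with $\alpha_1$, none of them contributes more than $\theta$ to its score, except with exponentially small probability. Truncate their contributions at $\theta$. By the other two bounds, with $\alpha_0$, each of the $N$ truncated sums has mean in $[1-2\theta,1]$ and has $v\le\theta^2$. For the meaning $w$, this uses $p_j\le\theta$ to account for the omitted term.

By Lemma A.1, w.o.p. all these sums are within $\theta e^{n\epsilon}$ of their means. For every $w'\ne w$, we then have

$$Z_w(Y)\ge1-2\theta-\theta e^{n\epsilon}+\theta e^{2n\epsilon}>1+\theta e^{n\epsilon}\ge Z_{w'}(Y).$$

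Thus there is $\gamma>0$ such that $\mathbb E\,P_{S_j}(\mathbf V(Y)\ne w)\le e^{-n\gamma}$ for all $j\le K_n(\epsilon)$.

Finally, choose $\delta\le\epsilon$ with $\sigma(\delta)<\gamma$, and put $k=K_n(\delta)$. Then

$$\mathbb E\,P_{\mathbf U(w)}(\mathbf V(Y)\ne w)\le\mathbb P\big(\mathbf U(w)\notin\{S_1,\dots,S_k\}\big)+ke^{-n\gamma}\to0.\tag{9}$$

Since $D_{\mathbf U^+,\mathbf V}\le D_{\mathbf U,\mathbf V}$, this also proves achievability in Theorem 5.4(1).

**The pair $(\mathbf U,\mathbf V^+)$.** Let $\Lambda(2)<C$ and $R<C$. If $R+H_\infty<C$, use $D_{\mathbf U,\mathbf V^+}\le D_{\mathbf U,\mathbf Q}$. Otherwise Theorem 4.2 applies.

Put $\epsilon=(C-R)/2$ and $k=K_n(\delta)$. Consider the decoder that looks for a unique meaning $w'$ with $L(S_{w',j},y)\ge e^{n(C-\epsilon)}$ for some $j\le k$. When a fixed $S_j$, $j\le k$, is sent, Hoeffding's and Markov's inequalities bound its mean error by $e^{-n\gamma}+Nke^{-n(C-\epsilon)}$. Here $\gamma>0$ does not depend on $\delta$. For small $\delta$, this bound still vanishes after multiplication by $k$. As in (9), the decoder has vanishing error against $\mathbf U$, and $\mathbf V^+$ does at least as well.

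The converse for this pair is Wolfowitz's strong converse [16]: above $C$, the average error of every code tends to one. ∎

## Appendix E: Converse in Theorems 5.3 and 5.4

We show that $\mathbb ED_{\mathbf U^+,\mathbf V}\to1$ if $\Phi_0<0$ or $R>\Phi^*$. This covers $\mathbf U$ as well, since $\mathbf U^+$ is the best encoder for $\mathbf V$.

Let $\mathcal T$ be the set of $y$ whose class frequencies are all within $n^{-1/3}$ of their means. By (S1), $P_x(\mathcal T)\to1$ uniformly in $x$. All estimates below are uniform over $y\in\mathcal T$. Define

$$\Gamma_\alpha(\beta)=\Lambda(\alpha)+M(\alpha)-\alpha\beta,\qquad\Gamma(\beta)=\min_{1\le\alpha\le2}\Gamma_\alpha(\beta).$$

Then $\Gamma_\alpha(C)=-\Phi(\alpha)$. For $\theta=p_1e^{n\beta}$, we have $\Sigma_\alpha(y)=e^{n\Gamma_\alpha(\beta)+o(n)}$. If $\beta\ge C$, then $\Gamma_\alpha(\beta)$ is nonincreasing in $\alpha\in[0,1]$, because $M'\le C$ there.

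**Lemma E.1 (A criterion for failure of every encoder).** *Let $\beta>C$ satisfy $\Gamma(\beta)<\kappa$, and put $\theta=p_1e^{n\beta}$. Suppose there are deterministic thresholds $t_y$, $y\in\mathcal T$, such that*

$$\text{(a)}\ \ \mathbb P(Z(y)\ge t_y)\ge n^2/N,\qquad\qquad\text{(b)}\ \ \max_{y\in\mathcal T}\mathbb P(Z(y)>t_y-\theta)\to0.$$

*Then $\max_xP_x(\mathbf V(Y)=w)\to0$ in probability.*

*Proof.* By (a), every $y\in\mathcal T$ has a competitor $w'\ne w$ with $Z_{w'}(y)\ge t_y$, except on an event of probability at most $|\mathcal Y|^n(1-n^2/N)^{N-1}\to0$. Outside that event, $\mathbf V(y)=w$ forces $Z(y)\ge t_y$ for $y\in\mathcal T$.

Let $h_y$ be zero below $t_y-\theta$, one above $t_y$, and linear in between. It suffices to bound

$$f(x)=E_x[\mathbf 1_{\mathcal T}(Y)\,h_Y(Z(Y))]$$

uniformly in $x$. By (b), $\mathbb Ef(x)\to0$ uniformly. The influences are

$$\xi_j(s)=E_x\big[\mathbf 1_{\mathcal T}(Y)\min\{1,p_jL(s,Y)/\theta\}\big]\le e^{-n\Omega(\beta)}.$$

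Let $\alpha$ attain $\Gamma(\beta)$. Expand $\xi_j^2$ using two independent outputs $Y,Y'$ for the input $x$, and use $\min\{1,t\}\le t^{\alpha/2}$. By Lemma A.2(3),

$$\sum_j\mathbb E\xi_j^2\le\max_{y\in\mathcal T}\Sigma_\alpha(y)\cdot E_x\prod_ir_\alpha(Y_i,Y_i')\le e^{n(\Gamma(\beta)-\kappa)+o(n)}.$$

Both $\bar\xi$ and $v$ are exponentially small. Lemma A.1 and a union bound over $x$ finish the proof. ∎

To construct the thresholds, we count the large terms of a score. Pick one output $b$ from each class, and let $\lambda_b$ be the probability of that class. Let $\pi=(u,(\tau_b))$, where $u\in[0,\bar u]$ and each $\tau_b$ is a distribution on $\{a:L(a,b)>0\}$. On this compact convex set, define

$$G_0(\pi)=\sigma(u)-\sum_b\lambda_bD(\tau_b\|\mathrm{Unif}(\mathcal X)),\qquad G_1(\pi)=-u+\sum_b\lambda_b\sum_a\tau_b(a)\log L(a,b).$$

The function $G_0$ is continuous and concave, and $G_1$ is affine. Apply (S2) and the method of types to the first $K_n(u)$ synonyms. For every $\pi$ and $\epsilon>0$, this gives

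$$\sum_j\mathbb P\big(z_j(y)\ge p_1e^{n(G_1(\pi)-\epsilon)}\big)\ge e^{nG_0(\pi)-o(n)}.\tag{10}$$

By (1) and the Gibbs variational formula, for $\alpha\ge0$,

$$\max_\pi\{G_0(\pi)+\alpha(G_1(\pi)-\beta)\}=\Gamma_\alpha(\beta).\tag{11}$$

**Case 1: $\Phi_0<0$.** The function $\Gamma$ is continuous, is positive at $C$, and tends to $-\infty$. Choose $\beta>C$ with $0<\Gamma(\beta)<\kappa$.

Let $t_y$ be the largest number satisfying (a). Since $Z(y)$ takes finitely many values, $\mathbb P(Z(y)>t_y)<n^2/N$. To prove (b), it remains to show that $Z(y)$ is unlikely to lie in any given interval of length $\theta$.

Esseen's concentration inequality [19] states that, for independent $z_j$ with independent copies $z_j'$,

$$\sup_t\mathbb P\Big(t\le\sum_jz_j\le t+\theta\Big)\le c_0\Big(\sum_j\mathbb E\min\{1,(z_j-z_j')^2/\theta^2\}\Big)^{-1/2},\tag{12}$$

where $c_0$ is an absolute constant. We show that the sum on the right diverges.

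Put $e_j=\mathbb E\min\{1,z_j/\theta\}^2$. By (10), (11) and the minimax theorem, $\sum_je_j$ grows with exponent at least

$$\max_\pi\min_{0\le\alpha\le2}\{G_0(\pi)+\alpha(G_1(\pi)-\beta)\}=\min_{0\le\alpha\le2}\Gamma_\alpha(\beta)=\Gamma(\beta)>0.$$

Write $z_j=p_jL$ and $z_j'=p_jL'$. Markov's inequality gives $\mathbb P(L'\le2)\ge1/2$. On the event $\{L\ge4,\ L'\le2\}$, we have $z_j-z_j'\ge z_j/2$. The $j$th summand in (12) is therefore at least $\frac18(e_j-16p_j^2/\theta^2)$. Moreover,

$$e_j\ge(p_j/\theta)^2\,\mathbb E\big[L^2\mathbf 1\{L\le e^{n\beta}\}\big].$$

The last expectation tends to infinity, because under the tilted law $\frac1n\log L\to C\in(0,\beta)$ in probability. So each summand is at least $e_j/16$ for large $n$. This proves (b), and Lemma E.1 applies.

**Case 2: $\Phi_0\ge0$ and $R>\Phi^*$.** Suppose first that every column of $L$ is constant on its support. Then $I(\alpha)=C$ for all $\alpha$, so $\Phi^*=C$, and Wolfowitz's strong converse applies.

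Otherwise there is $\pi_0$ with $G_1(\pi_0)>C$: take $u=0$ and concentrate each $\tau_b$ on a maximizer of $L(\cdot,b)$. By (11) and Sion's minimax theorem,

$$\max\{G_0(\pi):G_1(\pi)\ge C\}=\inf_{\alpha\ge0}\Gamma_\alpha(C)=-\Phi^*>-R.$$

Moving a maximizer slightly toward $\pi_0$ gives a point $\pi$ with $G_0(\pi)>-R$ and $G_1(\pi)>C$. Choose $\beta\in(C,G_1(\pi))$. By (10), for large $n$,

$$\sum_j\mathbb P(z_j(y)\ge4\theta)\ge n^3/N.\tag{13}$$

Also $\Gamma(\beta)\le-\Phi_0-(\beta-C)<0$, so $\Sigma_\alpha(y)\to0$ for some $\alpha\in[1,2]$. By (8) and Chebyshev's inequality, with probability tending to one, all terms of $Z(y)$ are at most $\theta$ and their sum is within $\theta$ of its mean. The same holds, uniformly in $j$, when the $j$th term is omitted.

Take $t_y=1+2\theta$. Then (b) holds. For (a), let $\mathcal E_j$ be the event that

$$z_j\ge4\theta,\qquad\max_{i\ne j}z_i\le\theta,\qquad\sum_{i\ne j}z_i\ge1-2\theta.$$

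These events are disjoint, and each implies $Z(y)\ge t_y$. Since $p_j\le\theta$, independence gives $\mathbb P(\mathcal E_j)\ge(1-o(1))\,\mathbb P(z_j\ge4\theta)$. Now (13) yields (a), and Lemma E.1 completes the proof. ∎
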